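\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hG}{\widehat{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{On a Gaussian comparison for the spherically lifted spin model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, Khoo and Ying proved that, as $n\to\infty$, the $n$-vector model on $k$ sites with arbitrary pairwise interactions is described by a log-determinant regularization of the Goemans--Williamson semidefinite program. We give a short proof of their results. We use the maximizer of the program as the row covariance of a Gaussian matrix and normalize the columns of that matrix. Two applications of Jensen's inequality show that the law of the $n$-vector model is at most a constant times the law of the normalized matrix, with a constant independent of $n$. The same two inequalities give the free energy, and concentration reduces to the variance of a sample mean. The proof needs no Wishart density, Laplace method or local limit theorem. Its bounds are non-asymptotic and give the rate $n^{-1/2}$ in mean square.
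\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns $k$ interacting spins $x_1,\dots,x_k$ on the unit sphere $\mathbb{S}^{n-1}\subset\R^n$, which we arrange as the columns of a matrix $X\in\R^{n\times k}$. Let $\sigma$ be the uniform probability measure on $(\mathbb{S}^{n-1})^k$. Given $\beta>0$ and a symmetric matrix $A\in\R^{k\times k}$, the $n$-vector model is the probability measure
\begin{equation}\label{eq:model}
p(dX)=\exp\!\big(\beta n\tr(AX^\top X)-Q_n(\beta)\big)\,\sigma(dX).
\end{equation}
The normalizing constant $Q_n(\beta)$ is the normalized free energy. The measure $\prod_i\delta(1-\|x_i\|^2)\,dx_i$ is a constant multiple of $\sigma$, so $p$ and $Q_n(\beta)=\ln(Z_n(\beta)/Z_n(0))$ agree with the objects studied in \cite{TKY}.

The limit $n\to\infty$ has a long history for lattice interactions, beginning with \cite{Stanley,KT}. The work in \cite{Shcherbina} compares the model with a Gaussian field by adding radial variables with an auxiliary Hamiltonian. It obtains the free energy per site and spin component with error $O(\ln n/n)$. Proposition 4.2 of \cite{JHL} sharpens this comparison to $O(1/n)$ on periodic boxes. The work in \cite{AK} finds the limiting law on a torus by viewing the spins as a Gaussian field conditioned on its norms.

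For a general matrix $A$, Tang, Khoo and Ying \cite{TKY} showed that the limit is governed by the problem
\begin{equation}\label{eq:sdp}
\max_{S\in\cE}\ \beta\tr(AS)+\tfrac12\logdet S,
\qquad
\cE=\{S\in\R^{k\times k}: S\succeq0,\ S_{11}=\dots=S_{kk}=1\}.
\end{equation}
Without the second term, this is the semidefinite program (SDP) of Goemans and Williamson \cite{GW}. The proof in \cite{TKY} takes a Wishart-type density for $X^\top X$ from \cite{Eaton} and restricts it to $\cE$ by a limiting argument. It then carries out the Laplace method in dimension $k(k-1)/2$ and applies a perturbation bound for the Cholesky factor \cite{Sun}.

We replace that analysis by one comparison inequality, Theorem~\ref{thm:comparison}. Several of its ingredients are known. Tuning a Gaussian field so that the constraints hold on average goes back to \cite{LW}. Adding radial variables and applying a variational inequality in both directions is the strategy of \cite{Shcherbina,JHL}, which are the closest works in method. Our comparison measure is the rank-$n$ rounding scheme of \cite{BOV}, and we control its second moment by the method of Rietz \cite{Rietz} (see also \cite{Nesterov,AN}). Rounding was used to bound partition functions in \cite{LR}.

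The simplification comes from the choice of radii. In the comparison of \cite{Shcherbina,JHL}, their law depends on the spins, and the resulting integrals have to be estimated. Here they are the column norms of a standard Gaussian matrix, independent of the spins, and only their first two moments enter. The resulting inequality holds pointwise in the spins, so it compares the two measures as well as their free energies.

\subsection{Main contributions}\label{sec:main}
We prove Theorems 1--3 of \cite{TKY}, with the same numbering and with non-asymptotic bounds. We begin with notation. The maximizer of \eqref{eq:sdp} is $S^\star_\beta$ and the maximal value is $q^\star_\beta$; Proposition~\ref{prop:sdp} shows that $S^\star_\beta$ is unique and positive definite. For $X$ of rank $k$, we write $\Phi(X)=(Q,R)$ for the unique factorization $X=QR$ in which $Q^\top Q=I_k$ and $R$ is upper triangular with positive diagonal. The set of such matrices $Q$ is $O(n,k)$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. Our constants involve
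\[
\Delta=\max_{S,T\in\cE}\beta\tr\big(A(S-T)\big)\le 2\beta k\|A\|_2,
\]
which does not depend on $n$.

\paragraph{Limit of the $n$-vector model.}
The main theorem says that the factor $Q$ is uniform and the factor $R$ is nearly deterministic.

\begin{thm}\label{thm:main}
Let $n\ge k$ and $X\sim p$. Then $X$ has rank $k$ almost surely, and $(Q,R)=\Phi(X)$ has the following properties.
\begin{enumerate}[(i)]
\item $Q$ is independent of $R$.
\item $Q$ is uniform on $O(n,k)$, that is, distributed as the first $k$ columns of a Haar orthogonal matrix.
\item There are an upper triangular matrix $R^\star$ and a constant $C$, both depending only on $A$ and $\beta$, such that $\E\|R-R^\star\|_F^2\le C/n$. In particular, for every $b\in(0,1/2)$,
\[
\Prob\big[\|R-R^\star\|_F<n^{-1/2+b}\big]\ge 1-Cn^{-2b}\longrightarrow 1\qquad(n\to\infty).
\]
\item $R^\star$ is the right Cholesky factor of $S^\star_\beta$, so that $S^\star_\beta=(R^\star)^\top R^\star$.
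\end{enumerate}
\end{thm}

\paragraph{Free energy.}
The second statement is the expansion $Q_n(\beta)=nq^\star_\beta+O(1)$, with an explicit error.

\begin{thm}\label{thm:free}
For every $n\ge1$, one has $|Q_n(\beta)-nq^\star_\beta|\le2\Delta$.
\end{thm}

\paragraph{Correlation function.}
The third statement describes the inner products of the spins and their limit at zero temperature.

\begin{thm}\label{thm:corr}
Let $n\ge 1$, $X\sim p$ and $S=X^\top X$. Then
\begin{equation}\label{eq:corr}
\E\|S-S^\star_\beta\|_F^2\le 12k^2e^{4\Delta}/n .
\end{equation}
In particular, $\Prob[\|S-S^\star_\beta\|_F<n^{-1/2+b}]\to1$ as $n\to\infty$, for every $b\in(0,1/2)$. Moreover,
\begin{equation}\label{eq:gap}
0\le\max_{T\in\cE}\tr(AT)-\tr(AS^\star_\beta)\le\frac{k}{2\beta},
\end{equation}
so $\tr(AS^\star_\beta)$ tends to the value of the unregularized SDP as $\beta\to\infty$.
\end{thm}

\subsection{Outline}
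Section~\ref{sec:background} proves the comparison inequality. Section~\ref{sec:free} derives Theorems~\ref{thm:free} and~\ref{thm:corr} from it. Section~\ref{sec:sampling} proves Theorem~\ref{thm:main}, and Section~\ref{sec:discussion} comments on the constants.

\section{Background on normalized Gaussian matrices}\label{sec:background}

This section records the optimality condition for \eqref{eq:sdp} and uses it to compare $p$ with a normalized Gaussian matrix.

\paragraph{The maximizer $S^\star_\beta$.}
The optimality condition says that, on $\cE$, the energy equals a Gaussian log-likelihood ratio up to an additive constant.

\begin{prop}\label{prop:sdp}
Problem \eqref{eq:sdp} has a unique maximizer $\Sigma=S^\star_\beta$, and $\Sigma$ is positive definite. The linear function $h(S)=\frac12\tr\big((I_k-\Sigma^{-1})S\big)$ satisfies $h(\Sigma)=0$ and
\begin{equation}\label{eq:h}
h(S)=\beta\tr\big(A(S-\Sigma)\big)\qquad\text{for all }S\in\cE.
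\end{equation}
In particular, $|h(S)-h(T)|\le\Delta$ for all $S,T\in\cE$.
\end{prop}

\begin{proof}
The function $e^{2\beta\tr(AS)}\det S$ is continuous on the compact convex set $\cE$ and positive at $I_k$. Hence it attains its maximum at a positive definite matrix $\Sigma$, which is unique because $\logdet$ is strictly concave. Differentiating the objective in the off-diagonal entries shows that $2\beta A+\Sigma^{-1}$ is diagonal. Since $\tr\Sigma=k$, we have $h(\Sigma)=0$. For $S\in\cE$ the matrix $S-\Sigma$ has zero diagonal, so $h(S)=h(S-\Sigma)=\beta\tr(A(S-\Sigma))$.
\end{proof}

\paragraph{Distribution of $\hG$.}
Let $G=[g_1,\dots,g_k]\in\R^{n\times k}$ have independent rows with law $\mathcal N(0,\Sigma/n)$. Let $\hG=[\hat g_1,\dots,\hat g_k]$, where $\hat g_i=g_i/\|g_i\|$. The following statement is the core of the note.

\begin{thm}\label{thm:comparison}
Let $n\ge1$ and $z=\exp(Q_n(\beta)-nq^\star_\beta)$. Then $e^{-2\Delta}\le z\le e^{2\Delta}$, and every measurable $f\ge0$ satisfies
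\begin{equation}\label{eq:comparison}
\int f\,dp\le e^{4\Delta}\,\E f(\hG).
\end{equation}
\end{thm}

The proof needs one intermediate result, which says that inserting or removing Gaussian radii changes an expected Gram matrix by $O(1/n)$. Let $D=\diag(r_1,\dots,r_k)$, where the $r_i>0$ are independent and $nr_i^2\sim\chi^2(n)$. Write $m=\E r_1$ and $v=\Var r_1=1-m^2$.

\begin{prop}\label{prop:moments}
One has $0<v\le2/n$, and the following identities hold.
\begin{enumerate}[(a)]
\item $\E[DSD]=(1-v)S+vI_k$ for every $S\in\cE$.
\item $\E[\hG^\top\hG]=(1-v)\Sigma+vT$ for some $T\in\cE$.
\end{enumerate}
\end{prop}

We prove the theorem first and the proposition afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Let $U\sim\sigma$ be independent of $D$. By polar coordinates in each column, $UD$ has independent $\mathcal N(0,1/n)$ entries. Dividing the two Gaussian densities shows that the law of $G$ has density
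\[
w(Y)=(\det\Sigma)^{-n/2}\exp\big(nh(Y^\top Y)\big)
\]
with respect to the law of $UD$. If $X$ has unit columns, then \eqref{eq:h} gives $w(X)=\exp(\beta n\tr(AX^\top X)-nq^\star_\beta)$. Therefore
\[
w\,d\sigma=z\,dp,\qquad z=\E\,w(U).
\]

We first average over the radii. Fix $X$ with unit columns and put $S=X^\top X$. By Jensen's inequality, the linearity of $h$ and Proposition~\ref{prop:moments}(a),
\[
\frac{\E\,w(XD)}{w(X)}\ge\exp\big(nh(\E[DSD])-nh(S)\big)=\exp\big(nv\,(h(I_k)-h(S))\big)\ge e^{-2\Delta}.
\]
Normalizing the columns of $UD$ gives back $U$. Hence, for $f\ge0$,
\begin{equation}\label{eq:upper}
\E f(\hG)=\E\big[f(U)\,w(UD)\big]\ge e^{-2\Delta}\,\E\big[f(U)\,w(U)\big]=e^{-2\Delta}z\int f\,dp .
\end{equation}
The choice $f=1$ gives $z\le e^{2\Delta}$.

We next average over $G$. The same change of measure gives $z=\E\,w(U)=\E[w(\hG)/w(G)]$, and we have $\E[G^\top G]=\Sigma$. By Jensen's inequality and Proposition~\ref{prop:moments}(b),
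\[
z\ge\exp\big(nh(\E[\hG^\top\hG])-nh(\Sigma)\big)=\exp\big(nv\,(h(T)-h(\Sigma))\big)\ge e^{-2\Delta}.
\]
Inserting this bound in \eqref{eq:upper} proves \eqref{eq:comparison}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Since $r_1$ is positive and not constant, $0<v\le\E(r_1-1)^2\le\E(r_1^2-1)^2=2/n$. Part (a) holds because $\E r_i^2=1$ and $\E r_ir_j=m^2=1-v$ for $i\ne j$.

Part (b) is Rietz's argument. Since $\Sigma_{ii}=1$, the norm $\|g_i\|$ has the law of $r_1$, and $g_j-\Sigma_{ij}g_i$ is centered and independent of $g_i$. Thus $\E\langle\hat g_i,g_j\rangle=\Sigma_{ij}\E\|g_i\|=m\Sigma_{ij}$. Expanding the product now gives
\[
\E\big[(\hG-mG)^\top(\hG-mG)\big]=\E[\hG^\top\hG]-m^2\Sigma .
\]
The left side is positive semidefinite, and the right side has all diagonal entries equal to $v$. So this matrix is $vT$ with $T\in\cE$.
\end{proof}

\section{Free energy and correlation function at finite $n$}\label{sec:free}

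Both results follow directly from Theorem~\ref{thm:comparison}.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Take logarithms in $e^{-2\Delta}\le z\le e^{2\Delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Let $W=G^\top G$. Each entry $W_{ij}$ is the mean of $n$ independent copies of $\xi_i\xi_j$, where $\xi\sim\mathcal N(0,\Sigma)$. Hence $\E(W_{ij}-\Sigma_{ij})^2=(1+\Sigma_{ij}^2)/n\le2/n$. We have $W_{ij}=\sqrt{W_{ii}W_{jj}}\,\langle\hat g_i,\hat g_j\rangle$, and the square root lies between $W_{ii}$ and $W_{jj}$. Therefore
\[
\big(\langle\hat g_i,\hat g_j\rangle-W_{ij}\big)^2\le\big(\sqrt{W_{ii}W_{jj}}-1\big)^2\le(W_{ii}-1)^2+(W_{jj}-1)^2 .
\]
The right side has mean $4/n$, so $\E(\langle\hat g_i,\hat g_j\rangle-\Sigma_{ij})^2\le2(4/n)+2(2/n)=12/n$. Summing over $i,j$ and applying \eqref{eq:comparison} to $f(X)=\|X^\top X-\Sigma\|_F^2$ proves \eqref{eq:corr}. The convergence in probability follows from Markov's inequality.

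The bound \eqref{eq:gap} is the usual duality gap for a logarithmic barrier \cite{VB}. Indeed, for $T\in\cE$, equation \eqref{eq:h} gives
\[
\beta\tr\big(A(T-\Sigma)\big)=h(T)=\tfrac12\big(k-\tr(\Sigma^{-1}T)\big)\le k/2 .\qedhere
\]
\end{proof}

\begin{remark}
By \eqref{eq:gap}, every limit point of $S^\star_\beta$ as $\beta\to\infty$ solves the unregularized SDP. The matrix $S^\star_\beta$ itself converges even when that SDP has several solutions, a known property of central paths \cite{HKR}. To see this, note that by concavity $S^\star_\beta$ is the only positive definite $S\in\cE$ for which $2\beta A+S^{-1}$ is diagonal. Its entries are therefore bounded semialgebraic functions of $\beta$. A semialgebraic function on $(0,\infty)$ is monotone for large arguments \cite[Chapter 3]{vdD}, so each entry has a limit. Nothing else in this note uses this remark.
\end{remark}

\section{Approximate sampling from the $n$-vector model}\label{sec:sampling}

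The sampler proposed in \cite{TKY} draws $Q$ uniformly from $O(n,k)$ and returns $QR^\star$. Since $\|QR-QR^\star\|_F=\|R-R^\star\|_F$, Theorem~\ref{thm:main} couples this output to an exact sample of $p$ with mean square error at most $C/n$. We now prove that theorem. The argument for (i) and (ii) is the standard invariance argument; compare \cite[Proposition 7.3]{Eaton}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under $\sigma$, each column almost surely avoids the span of the preceding columns, because that span has dimension less than $n$. As $p$ has a density with respect to $\sigma$, the matrix $X\sim p$ has rank $k$ almost surely.

Let $\Gamma$ be Haar distributed on $O(n)$ and independent of $X$. By \eqref{eq:model}, $\Gamma X$ also has law $p$. Hence $\Phi(\Gamma X)=(\Gamma Q,R)$ has the same law as $(Q,R)$. Given $X$, the invariance of Haar measure makes $\Gamma Q$ uniform on $O(n,k)$. So $\Gamma Q$ is uniform and independent of $R$, which proves (i) and (ii).

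Define $R^\star$ as in (iv), and let $S=X^\top X=R^\top R$. The Cholesky recursion
\[
R_{ii}=\Big(S_{ii}-\sum_{l<i}R_{li}^2\Big)^{1/2},\qquad
R_{ij}=\frac{1}{R_{ii}}\Big(S_{ij}-\sum_{l<i}R_{li}R_{lj}\Big)\quad(i<j)
\]
shows that $R$ is a smooth function of the positive definite matrix $S$. So there are $L,\delta>0$, depending only on $\Sigma$, such that $\|R-R^\star\|_F\le L\|S-\Sigma\|_F$ whenever $\|S-\Sigma\|_F\le\delta$. Because $\|R\|_F=\|R^\star\|_F=\sqrt k$, the same bound holds when $\|S-\Sigma\|_F>\delta$, once we enlarge $L$ to be at least $2\sqrt k/\delta$. Now \eqref{eq:corr} gives $\E\|R-R^\star\|_F^2\le C/n$ with $C=12L^2k^2e^{4\Delta}$. Markov's inequality completes the proof of (iii) and (iv).
\end{proof}

\section{Discussion}\label{sec:discussion}

We have derived the limit theorems of \cite{TKY} from a comparison between the $n$-vector model and the Gaussian rounding of $S^\star_\beta$. That paper also raises the question of non-asymptotic bounds for the free energy. Theorem~\ref{thm:free} gives one such bound,
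\[
\Big|\frac{Q_n(\beta)}{nk}-\frac{q^\star_\beta}{k}\Big|\le\frac{4\beta\|A\|_2}{n},
\]
which is uniform in the number of sites and does not require $n>k$. For periodic lattices, an error of this order appears in \cite{JHL}.

The factor $e^{4\Delta}$ in \eqref{eq:comparison} is harmless for fixed $A$ and $\beta$, but it can be exponentially large in $\beta k$. Obtaining concentration of $R$ with good dependence on $k$ and $\beta$ would need a further argument.

\end{document}
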